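# How Fast Can Nested Lattice Quantizers Approach the Gaussian Secret Key Capacity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider secret key generation from correlated Gaussian samples that must first be quantized at a fixed rate, $n$ at a time, and ask how large $n$ has to be. For two terminals, only one of which is rate-limited, we find the gap to capacity with exact leading constants. It has order $(\log n)/n$ for the best quantizers, but order $1/\sqrt n$ for the best uniformly dithered nested lattice quantizers. The converse covers every pair of nested lattices and every protocol that follows the quantizer. Both expansions extend to Markov trees in which the rate-limited terminals are pairwise nonadjacent, each is equally correlated with all its neighbours, and one of them is a bottleneck. For two terminals that are both rate-limited and use independent dithers, we prove that the lattice gap is $\Omega(1/\sqrt n)$ at every pair of positive rates.

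## I. Introduction

Terminals that observe correlated Gaussian samples can agree on a secret key (SK) by talking over a public channel. We study the version of this problem in which a terminal may keep only a quantized copy of its samples, of a prescribed rate. The quantizer acts on blocks of $n$ samples, and an exhaustive search of its codebook takes time exponential in $n$. It therefore matters how quickly the key rate approaches its limit as $n$ grows.

The SK capacity of discrete sources was found by Csiszár and Narayan [1] and written as a minimum over partitions by Chan and Zheng [2]. Nitinawarat and Narayan [3] treated two Gaussian terminals with a quantization constraint at one of them, and reached capacity with nested lattices. Vatedka and Kashyap [4] placed a constraint at every terminal of a Gaussian Markov tree. They obtained complexity polynomial in the number $N$ of samples by concatenating a dithered nested lattice quantizer of dimension $n=\Theta(\log N)$ with a Reed–Solomon code. Lattices also reach capacity when the public communication is constrained instead [5]. With two terminals, the underlying optimization is known as the information bottleneck [6], or as biclustering when both sides are compressed [7], [8]. We know of no earlier result that determines its speed of convergence in $n$ for Gaussian sources.

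More is known in neighbouring problems. The rate redundancy of lossy source coding has order $(\log n)/n$ [9]. Lattices lose nothing at order $1/\sqrt n$ on the unconstrained Gaussian channel [10], or in low-distortion compression when a lossless code follows them [11]. Codebooks bounded by a Voronoi region are known to suffer from overload under squared error [12]. Counting overloads does not give a converse for key generation, however. A block that wraps around the coarse lattice can keep almost all its information about the other terminal.

We show that nested lattice quantizers are nevertheless suboptimal at order $1/\sqrt n$. With one rate-limited terminal we find their exact loss, together with the much smaller loss of the best unrestricted quantizers. We carry both results over to a class of Markov trees. We also prove a lower bound of order $1/\sqrt n$ in the two-user setting of [4], without needing a formula for the capacity.

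The lattice converse treats the quantizer output as heat flow on a flat torus. It uses the concavity of entropy power [13], [14], Blachman's score identity [15], and the flat case of the Li–Yau inequality [16]. That fluctuations of the log-density govern the width of a mixing transition is familiar from the theory of cutoff [17]. Our main step is a sharp lower bound on this width that holds for all lattices. For unrestricted quantizers we use spherical rearrangement [18], which Kindler, O'Donnell and Witmer [19] applied to one-bit quantizers.

## II. Notation and Definitions

Logarithms are natural and $x_+=\max\{x,0\}$. The standard normal density and distribution function are $\phi$ and $\Phi$. We write $Z$ for a standard Gaussian vector independent of the variables introduced before it. Implied constants may depend on the source and the rates, but not on $n$ or the quantizers.

For a lattice $\Lambda\subset\mathbb R^n$, let $Q_\Lambda$ be the nearest-point map and $\mathcal V(\Lambda)$ the Voronoi region. A *nested lattice quantizer* of rate $R$ consists of lattices $\Lambda_b\subset\Lambda$ with index $M=|\Lambda/\Lambda_b|\le e^{nR}$. As in [4], it maps $X\in\mathbb R^n$ to
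$$U=[Q_\Lambda(X+d)-d]\bmod\Lambda_b .$$
The dither $d$ is public, uniform on $\mathcal V(\Lambda)$, and drawn independently for each terminal and block. No goodness property is assumed of either lattice. An *unrestricted quantizer* of rate $R$ is any measurable map on $\mathbb R^n$ with at most $e^{nR}$ values.

## III. Secret Key Generation with Quantizers of Dimension $n$

### A. The Problem

The terminals are the vertices $V$ of a tree. Their sources are standard Gaussian and Markov on the tree, with edge correlations $0<|\rho_{uv}|<1$. Let $X_v\in\mathbb R^n$ be one block of iid samples at terminal $v$. A terminal in the rate-limited set $S$ keeps only the output $U_v$ of a quantizer of rate $R_v>0$. For $v\notin S$, put $U_v=X_v$.

The *key rate* of the quantizers is
$$\frac1n\min_{\mathcal P}\frac{D\big(P_{U_V}\,\big\|\,\prod_{B\in\mathcal P}P_{U_B}\big)}{|\mathcal P|-1},\tag{1}$$
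where $\mathcal P$ ranges over partitions of $V$ into at least two parts. This is the largest SK rate obtainable from many quantized blocks, with no limit on computation or interaction [1], [2]. Continuous observations and public dithers are handled as in [3]. Conditioning on the dithers does not change (1), because $U_v$ determines its dither and the dithers are independent of each other and of the sources. All our results are statements about (1).

For two terminals, (1) equals $I(U_1;U_2)/n$. In this case we call the blocks $X$ and $Y$, take their correlation $\rho$ to be positive, and put $\sigma^2=1-\rho^2$. If only $X$ is quantized, at rate $R$, the capacity is [3]
$$f(R)=-\tfrac12\log\big(\sigma^2+\rho^2e^{-2R}\big).$$
Define
$$\lambda=f'(R)=\frac{\rho^2e^{-2R}}{\sigma^2+\rho^2e^{-2R}},\qquad \nu=\frac{1-e^{-4R}}2,\qquad \beta=\sqrt\nu\,\phi\big(\Phi^{-1}(\lambda)\big).$$

### B. The Results

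**Theorem 1.** *Consider two terminals, of which only one is rate-limited. For fixed $0<\rho<1$ and $R>0$, the supremum of the key rate over unrestricted quantizers of dimension $n$ is*
$$f(R)-\lambda\,\frac{\log n}{2n}+O\Big(\frac1n\Big).$$

**Theorem 2.** *In the same setting, the supremum over nested lattice quantizers of dimension $n$ is*
$$f(R)-\frac{\beta}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big).$$

When both terminals are rate-limited, the capacity $C(R_1,R_2)$ is the supremum of the key rate over unrestricted quantizers of all dimensions.

**Theorem 3.** *Let $0<\rho<1$ and $R_1,R_2>0$. There is a $c>0$ such that, for all large $n$, every pair of nested lattice quantizers of dimension $n$ and rates $R_1,R_2$ has key rate at most $C(R_1,R_2)-c/\sqrt n$.*

Now consider a tree in which no two terminals of $S$ are adjacent, and all edges at each $v\in S$ have the same absolute correlation $\rho_v$. The second condition always holds for leaves and for homogeneous trees. With $k_v$ the degree of $v$, put
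$$c_v(j)=\tfrac12\log\Big(1+\frac{j\rho_v^2}{1-\rho_v^2}\Big),\qquad F_v(x)=\min\Big\{x,\ c_v(1)-\frac{c_v(k_v)-x}{k_v}\Big\}.$$
Let $f_v,\lambda_v,\beta_v$ be the values of $f(R),\lambda,\beta$ for $R=R_v$ and $\sigma^2=e^{-2c_v(k_v)}$. Let $w_v\in\{1,1/k_v\}$ be the left derivative of $F_v$ at $f_v$. Finally, let $C$ be the smallest of the numbers $F_v(f_v)$, $v\in S$, and $-\frac12\log(1-\rho_{uv}^2)$, over edges $uv$ with no endpoint in $S$.

**Corollary 4.** *For such a tree, suppose that $S_0=\{v\in S:F_v(f_v)=C\}$ is nonempty. The suprema of the key rate over unrestricted and over nested lattice quantizers of dimension $n$ are, respectively,*
$$C-\max_{v\in S_0}(w_v\lambda_v)\frac{\log n}{2n}+O\Big(\frac1n\Big)\quad\text{and}\quad C-\frac{\max_{v\in S_0}(w_v\beta_v)}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big).$$

Section V proves Theorems 2 and 3, Section VI proves Theorem 1, and Appendix B proves the corollary.

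## IV. Remarks on the Gap to Capacity

### A. The Two-User Case

Take $\rho^2=0.8$ and one bit per sample at one terminal. The capacity is about $0.458$ nats. The leading terms of the two gaps are $(\log n)/(4n)$ and about $0.273/\sqrt n$. In general, a small gap $\delta$ needs dimension asymptotic to $\frac{\lambda}{2\delta}\log\frac1\delta$ with unrestricted quantizers, and to $\beta^2/\delta^2$ with nested lattices.

The scheme of [4] has $n=O(\log N)$. By Theorem 3, its two-user quantizers are $\Omega(1/\sqrt{\log N})$ away from capacity, so a gap $\delta$ requires $N\ge\exp(\Omega(\delta^{-2}))$. Better lattices, reconciliation or privacy amplification cannot change this while $n=O(\log N)$.

### B. Where the Loss Comes From

The loss is due to the coarse lattice. If $\Lambda_b$ is removed and the rate is measured by entropy, the estimates of Section V-C give a gap $O((\log n)/n)$. That order is optimal, since the converse in Theorem 1 uses only $H(U)\le nR$.

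### C. Cases Not Covered

The lattice converses concern uniform dithers, not a single optimized dither. Theorem 3 gives no matching upper bound. We make no claim for larger trees outside Corollary 4. There, reduction modulo $\Lambda_b$ can serve as useful Wyner–Ziv binning, and the behaviour may differ.

## V. Nested Lattice Quantizers

We write
$$b(x)=f(R)+\lambda(x-R)-f(x),\qquad x\in\mathbb R .$$
Since $f$ is strictly concave, $b$ is convex and nonnegative, and it vanishes only at $R$.

### A. Reduction to Heat Flow

By the dither lemma [20], $Q_\Lambda(X+d)-d=X+E$, where $E$ is uniform on $-\mathcal V(\Lambda)$ and independent of $X$. Regard $U$ as a point of the torus $\mathbb R^n/\Lambda_b$, equipped with the uniform probability measure. Let $p_s$ be the density of
$$W_s=(E+\sqrt s\,Z)\bmod\Lambda_b .$$
For $s>0$ it is smooth and positive, and $\partial_sp_s=\frac12\Delta p_s$. Also $p_s\le M$, because $p_0$ is $M$ times an indicator function. Put
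$$g_s=\log p_s,\qquad \dot g_s=\partial_sg_s,\qquad D(s)=\mathbb E\,g_s,\qquad J(s)=\mathbb E|\nabla g_s|^2 .$$
Inside expectations, $g_s$ and its derivatives are evaluated at $W_s$.

Given $Y$, the output $U$ is distributed as a translate of $W_{\sigma^2}$. Given $d$, it takes $M$ values $u$, with probabilities $p_1(u)/M$. Hence
$$I(U;Y)=D(\sigma^2)-D(1),\qquad H(U\mid d)=\log M-D(1),\qquad 0\le D(s)\le nR.\tag{2}$$

The following lemma is proved in Appendix A.

**Lemma 5.** *For every $s>0$:*

*(a) $D'=-J/2$, $\ J'\le0$, and $\mathbb E(g_s)_+\le D(s)+1$.*

*(b) $|\nabla g_s|^2=2\dot g_s-\Delta g_s$, $\ \mathbb E\Delta g_s=-J(s)$, $\ \Delta g_s\ge-n/s$, and $\mathbb E\dot g_s^2\le n/(2s^2)$.*

*(c) If $M>1$, then $\kappa(s):=n/J(s)-s$ is finite and nonnegative, and $\kappa'(s)\ge\operatorname{Var}(\Delta g_s)/J(s)^2$.*

*(d) $sJ(s)\le6n^{3/4}\sqrt{D(s)+1}$.*

### B. The Converse in Theorem 2

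Let $G=nf(R)-I(U;Y)$. It suffices to show that $\liminf G/\sqrt n\ge\beta$ along any sequence of quantizers with $G=O(\sqrt n)$. In particular, we may assume $M>1$.

The plan is to show that, shortly before time $1$, the log-density has a Gaussian fluctuation of size $\sqrt{n\nu}$. It cannot fall fast enough afterwards for this fluctuation to disappear.

*Step 1: Splitting the gap.* Let $\kappa_*=\kappa(\sigma^2)$ and $\bar J(s)=n/(s+\kappa_*)$. Since $\kappa$ is nondecreasing, $J\ge\bar J$ before time $\sigma^2$ and $J\le\bar J$ after it. By (2), $J$ is integrable at $0$, so $\kappa_*>0$. Define
$$A=\tfrac12\int_0^{\sigma^2}(J-\bar J),\qquad B=\tfrac12\int_{\sigma^2}^1(\bar J-J),\qquad R_*=\tfrac12\log\frac{1+\kappa_*}{\kappa_*}.$$
We have $\frac12\int_0^1\bar J=nR_*$ and $\frac12\int_{\sigma^2}^1\bar J=nf(R_*)$. Thus (2) gives
$$I(U;Y)=nf(R_*)-B,\qquad nR\ge D(1)+nR_*+A-B .$$
Combining these,
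$$G\ \ge\ n\,b(R_*)+\lambda A+(1-\lambda)B+\lambda D(1).\tag{3}$$
All four terms are nonnegative. Therefore $A,B=O(\sqrt n)$ and $R_*\to R$. The latter means that $\kappa_*\to\varepsilon:=1/(e^{2R}-1)$.

*Step 2: A time at which the score has nearly constant length.* Fix $0<a_0<\sigma^2/4$. Implied constants may now depend on $a_0$. Monotonicity of $\kappa$ gives
$$2A\ge \frac{a_0\,n\,(\kappa_*-\kappa(a_0))}{(1+\kappa_*)^2},$$
so $\kappa_*-\kappa(a_0)=O(n^{-1/2})$. Hence there is an $a\in[a_0,2a_0]$ at which both $\kappa'(a)$ and $\kappa_*-\kappa(a)$ are $O(n^{-1/2})$.

Put $\xi=\nabla g_a(W_a)$ and $\theta=n/J(a)=a+\kappa(a)$. Lemma 5(b) and (c) give
$$\mathbb E\big||\xi|^2-J(a)\big|\le\frac{\sqrt{2n}}a+J(a)\sqrt{\kappa'(a)}=O(n^{3/4}).\tag{4}$$

*Step 3: The score at later times.* For $s\in[\sigma^2,1]$, write $W_s=W_a+\sqrt\tau Z$ with $\tau=s-a$. Differentiating either factor of this convolution shows that $\nabla g_s(W_s)$ is the conditional mean, given $W_s$, of both $\xi$ and $-Z/\sqrt\tau$. It is therefore also the conditional mean of
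$$\zeta_s=\frac{\theta\xi-\sqrt\tau Z}{\theta+\tau}.$$
Direct computation gives $\mathbb E|\zeta_s|^2=n/(s+\kappa(a))=\bar J(s)+O(\sqrt n)$. Expanding the square and using (4) gives $\mathbb E\big||\zeta_s|^2-\bar J(s)\big|=O(n^{3/4})$. By Jensen's inequality, uniformly in $s$,
$$\mathbb E\big(|\nabla g_s|^2-\bar J(s)\big)_+=O(n^{3/4}).\tag{5}$$

Let $s_0=1-n^{-1/3}$. For $s\in[s_0,1]$, monotonicity of $\kappa$ gives
$$\bar J(s)-J(s)\ge\frac{n(\kappa(s_0)-\kappa_*)}{(s+\kappa_*)(s+\kappa(s_0))}\ge s_0^2\big(\bar J(s_0)-J(s_0)\big).$$
Integrating and using $B=O(\sqrt n)$, we get $\bar J(s_0)-J(s_0)=O(n^{5/6})$. Consequently
$$\mathbb E|\zeta_{s_0}-\nabla g_{s_0}|^2=\mathbb E|\zeta_{s_0}|^2-J(s_0)=O(n^{5/6}).\tag{6}$$

*Step 4: The fluctuation at time $s_0$.* Take $\tau=s_0-a$ and set
$$T=\frac{\theta\sqrt\tau\,\langle\xi,Z\rangle-\tau(|Z|^2-n)/2}{\theta+\tau}.$$
Given $W_a$, this has mean zero and $Z$-gradient $\sqrt\tau\,\zeta_{s_0}$. Apply the Gaussian Poincaré inequality, conditionally on $W_a$, to $g_{s_0}(W_a+\sqrt\tau Z)-T$. By (6), its expected conditional variance is $O(n^{5/6})$.

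Let $T'$ be obtained from $T$ by rescaling $\xi$ to length $\sqrt{J(a)}$, using any direction if $\xi=0$. By (4), $\mathbb E|T-T'|=O(n^{1/4})$. With $\bar g=\mathbb E[g_{s_0}\mid W_a]$, we obtain
$$\mathbb E\,|g_{s_0}-\bar g-T'|=O(n^{5/12}).\tag{7}$$

By rotational symmetry, $T'$ is independent of $W_a$. Its variance is $n\nu_n$, where
$$\nu_n=\frac12\bigg(1-\Big(\frac{\theta}{\theta+\tau}\Big)^2\bigg)\ge\frac12\bigg(1-\Big(\frac{2a_0+\varepsilon}{1+\varepsilon}\Big)^2\bigg)-o(1).\tag{8}$$
The pair $\big(Z_1,(|Z|^2-n)/\sqrt{2n}\big)$ converges in law to two independent standard normals. Hence $T'/\sqrt{n\nu_n}$ is asymptotically standard normal.

Let $\mathcal A$ be the event that $T'$ exceeds its $\lambda$-quantile. It has probability $1-\lambda$ and is independent of $W_a$. By uniform integrability,
$$\mathbb E[T'\mathbf 1_{\mathcal A}]=\sqrt{n\nu_n}\,\phi(\Phi^{-1}(\lambda))+o(\sqrt n).\tag{9}$$

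*Step 5: From time $s_0$ to time $1$.* Let $\ell(s)=\frac12\int_s^1\bar J$ and $\Psi(s)=\int p_s\,(g_s-\ell(s))_+$. This function is Lipschitz on $[s_0,1]$. The heat equation and integration by parts give, for almost every $s$,
$$\Psi'(s)=\mathbb E\Big[\mathbf 1\{g_s>\ell(s)\}\Big(\tfrac12\bar J(s)-\tfrac12|\nabla g_s|^2+\dot g_s\Big)\Big].$$
By (5) and Lemma 5(b), this is at least $-O(n^{3/4})$. Hence
$$D(1)+1\ge\Psi(1)\ge\Psi(s_0)-O(n^{5/12}).$$
On the other hand, (7) and the independence of $\mathcal A$ and $\bar g$ give
$$\Psi(s_0)\ge\mathbb E\big[(g_{s_0}-\ell(s_0))\mathbf 1_{\mathcal A}\big]\ge(1-\lambda)\big(D(s_0)-\ell(s_0)\big)+\mathbb E[T'\mathbf 1_{\mathcal A}]-O(n^{5/12}).$$
Moreover, $D(s_0)-\ell(s_0)=D(1)-\frac12\int_{s_0}^1(\bar J-J)\ge D(1)-B$. Together with (9), these inequalities yield
$$\lambda D(1)+(1-\lambda)B\ge\sqrt{n\nu_n}\,\phi(\Phi^{-1}(\lambda))-o(\sqrt n).$$
Insert this in (3). Let $n\to\infty$, and then let $a_0\to0$ in (8). Since $\varepsilon/(1+\varepsilon)=e^{-2R}$, we get $\liminf G/\sqrt n\ge\beta$. ∎

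### C. Achievability in Theorem 2

Put $z=\Phi^{-1}(1-\lambda)$, $R_n=R-z\sqrt{\nu/n}$ and $\varepsilon_n=1/(e^{2R_n}-1)$.

*The fine lattice.* By Rogers' theorem [21], for large $n$ there is a lattice $\Lambda$ whose covering ball has volume at most $n^2\operatorname{vol}\Lambda$. Scale it to have covering radius $\sqrt{n\varepsilon_n}$. Then
$$|E|^2\le n\varepsilon_n,\qquad h(E)=\log\operatorname{vol}\Lambda=\tfrac n2\log(2\pi e\varepsilon_n)-O(\log n).$$
The Gaussian maximum entropy bound now gives $\mathbb E\big||E|^2-n\varepsilon_n\big|=O(\log n)$. The divergence of $E$ from $\mathcal N(0,\varepsilon_nI)$ is also $O(\log n)$.

Let $L=Q_\Lambda(X+d)$, and let $p$ be the density of $W=L-d=X+E$ on $\mathbb R^n$. Then $\Pr[L=x\mid d]=p(x-d)\operatorname{vol}\Lambda$. The same formula conditioned on $Y$ gives
$$H(L\mid Y,d)=h(\sigma Z+E)-\log\operatorname{vol}\Lambda\le nR_n-nf(R_n)+O(\log n).\tag{10}$$

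By data processing, $W$ has divergence $O(\log n)$ from $\mathcal N(0,(1+\varepsilon_n)I)$. The corresponding log-likelihood ratio is $O(\log n)$ in $L^1$, since its negative part has mean at most $1/e$. So the self-information $\imath=-\log\Pr[L\mid d]$ satisfies
$$\imath=nR_n+\frac{|X|^2-n+2\langle X,E\rangle}{2(1+\varepsilon_n)}$$
up to an error $O(\log n)$ in $L^1$. Conditioning on $E$ shows that $(\imath-nR_n)/\sqrt n$ converges in law to a centred normal variable of variance
$$\frac{1+2\varepsilon}{2(1+\varepsilon)^2}=\nu .$$
It is also uniformly integrable. Therefore
$$\mathbb E\min\{\imath,nR\}=nR_n-\sqrt{n\nu}\,\big(\phi(z)-\lambda z\big)+o(\sqrt n).\tag{11}$$

*The coarse lattice.* Choose a prime $M\in[e^{nR}/2,e^{nR}]$ and a uniformly random homomorphism $\chi:\Lambda\to\mathbb Z_M$. Let $\Lambda_b=\ker\chi$, which has index at most $M$. Given $d$, the output $U$ is equivalent to $\chi(L)$. Points that differ modulo $M\Lambda$ collide under $\chi$ with probability $1/M$.

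The Voronoi region lies in the covering ball, and also in a slab whose width is the minimum distance of $\Lambda$. Comparing volumes shows that this distance is at least $\sqrt{n\varepsilon_n}/n^3$. So for large $n$, distinct points of $\Lambda$ within distance $n$ of $d$ differ modulo $M\Lambda$.

Let $\mathcal G=\{|W|\le n\}$, which has probability $1-O(1/n)$. For $x\in\Lambda$ with $|x-d|\le n$,
$$\mathbb E_\chi\Pr[\chi(L)=\chi(x),\,\mathcal G\mid d]\le\Pr[L=x\mid d]+1/M .$$
Using $H(U\mid d)\ge H(U,\mathbf 1_{\mathcal G}\mid d)-\log2$ and Jensen's inequality,
$$\mathbb E_\chi H(U\mid d)\ge\mathbb E\big[\mathbf 1_{\mathcal G}\min\{\imath,\log M\}\big]-2\log2\ge\mathbb E\min\{\imath,nR\}-O(1).$$
Fix a $\chi$ that is at least as good as the average. Since $H(U\mid Y,d)\le H(L\mid Y,d)$, equations (10) and (11) give
$$I(U;Y)\ge nf(R_n)-\sqrt{n\nu}\,\big(\phi(z)-\lambda z\big)-o(\sqrt n)=nf(R)-\beta\sqrt n-o(\sqrt n).$$
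This completes the proof of Theorem 2. ∎

### D. Two Rate-Limited Terminals and Proof of Theorem 3

On $(0,\infty)^2$ the capacity is positive and nondecreasing, and it is concave by time sharing. Write $C=C(R_1,R_2)$, and let $(m_1,m_2)\ge0$ be a supergradient at $(R_1,R_2)$.

If $m_2=0$, increasing $R_2$ does not increase the capacity. Quantizing $Y$ finely and using Theorem 1 then shows that $C\ge f(R_1)$. The claim follows from Theorem 2, because $I(U_1;U_2)\le I(U_1;Y)$. The case $m_1=0$ is symmetric, so assume $m_1,m_2>0$.

Let $I=I(U_1;U_2)$ and $G=nC-I$. We may assume $I\ge nC/2$. Let $D_1,D_2$ be the functions of Section V-A for the two quantizers.

*Unused rate is lost.* Fix the dithers, and let $H_1,H_2$ be the resulting output entropies. Almost lossless compression of many blocks shows that the mutual information of the outputs is at most $nC(H_1/n+\delta,H_2/n+\delta)$, for every $\delta>0$. Apply the supergradient inequality, average over the dithers, and use (2). This gives
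$$G\ge m_1D_1(1)+m_2D_2(1).\tag{12}$$

*Scaling the source.* Apply the same quantizers to $(\sqrt tX,\sqrt tY)$. Let $D_{12}(t)$ be the divergence of the output pair from the uniform law on the product torus. The mutual information of the pair is
$$I_t=D_{12}(t)-D_1(t)-D_2(t),$$
and $I_t\le nC$ by the definition of $C$.

After a linear change of variables, the output pair follows the heat flow on a torus of dimension $2n$. So $D_{12}$ is convex, by Lemma 5(a). At $t_1=1/(1-\rho)$ the covariance of the scaled source dominates the identity. Adding independent noise cannot increase divergence from the uniform law, so $D_{12}(t_1)\le D_1(1)+D_2(1)=D_{12}(1)-I$. Convexity now gives, for $0<\eta\le1/2$,
$$D_{12}(1-\eta)-D_{12}(1)\ge\frac{\eta I}{t_1-1}\ge\frac{(1-\rho)C}{2\rho}\,\eta n .$$

By Lemma 5(d), $\sqrt{D_i+1}$ is $3n^{3/4}$-Lipschitz on $[1/2,1]$. Hence
$$D_i(1-\eta)-D_i(1)\le D_i(1)+1+18\eta^2n^{3/2}.$$
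Combining the last two displays with (12) and $G\ge I_{1-\eta}-I$, we obtain
$$\Big(1+\frac1{m_1}+\frac1{m_2}\Big)G\ge\frac{(1-\rho)C}{2\rho}\,\eta n-36\eta^2n^{3/2}-2 .$$
Taking $\eta$ to be a sufficiently small constant times $n^{-1/2}$ proves the theorem. ∎

## VI. Unrestricted Quantizers

Let $n\ge3$, $k=n-1$ and $r=|X|$. Let $\mu(t)$ be the probability that a uniform unit vector in $\mathbb R^n$ has first coordinate at least $t$. There are absolute constants $\gamma_1,\gamma_2>0$ such that, for $0\le t<1$,
$$\frac{\gamma_1(1-t^2)^{k/2}}{\sqrt n}\le\mu(t)\le\frac{\gamma_2(1-t^2)^{k/2}}{\max\{1,t\sqrt n\}}.\tag{13}$$
Indeed, $\mu(t)$ is a constant of order $\sqrt n$ times $\int_t^1(1-u^2)^{(n-3)/2}du$. Inserting the factor $u$ or $u/t$ gives the two bounds. For $t\le n^{-1/2}$, the upper bound follows from $\mu\le1$.

### A. The Converse in Theorem 1

Append the sign of the first coordinate of $X$ to $U$. Then $H(U)\le nR+\log 2$, and each cell occupies at most half of each sphere centred at the origin. We have $I(U;Y)\le\mathbb E\,D(P_{Y|r,U}\|P_Y)$.

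*Replacing cells by caps.* The Baernstein–Taylor theorem [18] states the following. If $K$ is bounded and nondecreasing, then $\iint_{A\times B}K(\langle x,y\rangle)$ does not decrease when subsets $A,B$ of the sphere are replaced by concentric caps of the same measures.

On each sphere $|y|=\text{const}$, the density of $Y$ given $(r,U)$ is the average over the cell of such a kernel. By the theorem, it is majorized by the density obtained from a cap of equal measure. The two densities have the same integral over this sphere, and the density of $P_Y$ is constant on it. By the Hardy–Littlewood–Pólya inequality, replacing the cell by the cap does not decrease the divergence.

Given $(r,U)$, let $\omega$ be uniform on this cap, centred on the first axis. Put $t=\omega_1\ge0$ and $Y^*=\rho r\omega+\sigma Z$. Since $\mathbb E|Y^*|^2=n$, convexity of divergence gives
$$I(U;Y)\le\tfrac n2\log(2\pi e)-h(Y^*\mid r,t).$$

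*The information carried by a cap.* Put $v=r^2(1-t^2)/k$ and $x=-\frac12\log v$. Given $(r,t)$, the first coordinate of $Y^*$ is normal with variance $\sigma^2$. The other $k$ coordinates are independent of it. They form a uniform point on the sphere of radius $\rho\sqrt{kv}$, plus noise of variance $\sigma^2$.

Couple that point radially with $\rho\sqrt v\,Z'$, where $Z'$ is standard Gaussian in $\mathbb R^k$. By joint convexity, the divergence of these $k$ coordinates from $\mathcal N(0,(\sigma^2+\rho^2v)I)$ is at most
$$\frac{\rho^2v}{2\sigma^2}\,\mathbb E\big(|Z'|-\sqrt k\big)^2\le\frac{\rho^2v}{\sigma^2}.$$
The second moments match, so this divergence equals the entropy deficit. As $\mathbb Ev\le2$,
$$I(U;Y)\le k\,\mathbb Ef(x)+O(1).\tag{14}$$

*The rate spent on a cap.* Given $(r,U)$, the ratio of $\mu(t)$ to the measure of the cap is uniform on $[0,1]$. Hence $\mathbb E\log(1/\mu(t))=H(U\mid r)+1$. Also $\mathbb E\log(r^2/k)\ge1-k\,\mathbb Er^{-2}=-1/(n-2)$. So (13) yields
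$$k\,\mathbb Ex+\mathbb E\log\max\{1,t\sqrt n\}\le kR+O(1).$$
Substituting in (14),
$$I(U;Y)\le nf(R)-\mathbb E\big[k\,b(x)+\lambda\log\max\{1,t\sqrt n\}\big]+O(1).$$

The bracket is always nonnegative. With probability $1-O(1/n)$ we have $r^2\ge ke^{-R/2}$. On this event, either $t^2\ge1-e^{-R/2}$, or else $x\le R/2$ and $b(x)\ge b(R/2)>0$. In both cases the bracket is at least $\frac\lambda2\log n-O(1)$. This proves the converse.

### B. Achievability in Theorem 1

Draw $M=\lfloor e^{nR}\rfloor$ independent uniform unit vectors. Let $U$ be the one closest in angle to $X$, and put $t=\langle X/r,U\rangle$. Then $\mu(t)$ is the minimum of $M$ independent uniform variables, so $\mathbb E[M\mu(t)]\le1$.

Let $w=(\sqrt n/(\gamma_1M))^{2/k}$, so that
$$-\tfrac12\log w=R-\frac{\log n}{2n}+O\Big(\frac1n\Big).$$
For large $n$ and $t\ge0$, inequality (13) gives
$$1-t^2\le w\,(M\mu(t))^{2/k}\le w+\frac{2M\mu(t)}k,$$
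and hence
$$t\ge\sqrt{1-w}-\frac{2M\mu(t)}{k\sqrt{1-w}}.$$
Since $\Pr[t<0]=2^{-M}$, some codebook has $\mathbb Et\ge\sqrt{1-w}-O(1/n)$. Fix it.

Put $\alpha=\mathbb E\langle Y,U\rangle=\rho\,\mathbb Er\,\mathbb Et$. Using $(\mathbb Er)^2\ge n-1$,
$$\mathbb E|Y-\alpha U|^2=n-\alpha^2\le n(\sigma^2+\rho^2w)+O(1).$$
The maximum entropy bound gives $I(U;Y)\ge nf(-\frac12\log w)-O(1)$. Expanding $f$ at $R$ completes the proof. ∎

## Appendix A: Proof of Lemma 5

The torus has no boundary, so integration by parts gives the usual identities (see [14])
$$D'=-J/2,\qquad \mathbb E\Delta g_s=-J,\qquad J'=-\mathbb E\|\nabla^2g_s\|_{\rm HS}^2 .$$
Since $p\log(1/p)\le1$ on $[0,1]$, the negative part of $g_s$ has mean at most $1$. This proves (a), for any initial law on any flat torus.

The first identity in (b) is the heat equation. On $\mathbb R^n$, the function $p_s(w)e^{|w|^2/2s}$ is a mixture of exponentials of linear functions. It is thus log-convex, and $\Delta g_s\ge-n/s$. Also $\dot g_s(W_s)=\mathbb E[(|Z|^2-n)/(2s)\mid W_s]$, which gives the bound on $\mathbb E\dot g_s^2$.

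For (c), the heat flow annihilates no Fourier coefficient. So $p_s$ is nonconstant when $M>1$, and $J>0$. By (b), $J\le n/s$. Finally,
$$\kappa'=\frac{n\,\mathbb E\|\nabla^2g_s\|_{\rm HS}^2-J^2}{J^2}\ge\frac{\mathbb E(\Delta g_s)^2-J^2}{J^2}.$$

For (d), let $c\ge1$. By (a), (b) and Markov's inequality,
$$\mathbb E\big[|\nabla g_s|^2;\,g_s>c\big]\le\frac ns\cdot\frac{D+1}c+\frac{\sqrt{2n}}s .$$
Since $p\log^2p\le1$ on $[0,1]$, the $L^2$ norm of $\min\{g_s,c\}$ is at most $c+1$. Integration by parts and Cauchy–Schwarz give
$$\mathbb E\big[|\nabla g_s|^2;\,g_s\le c\big]=-2\,\mathbb E\big[\dot g_s\min\{g_s,c\}\big]\le\frac{\sqrt{2n}}s(c+1).$$
Add the two bounds and take $c=n^{1/4}\sqrt{D+1}$. ∎

## Appendix B: Proof of Corollary 4

A *piece* is either an edge with no endpoint in $S$, or a vertex of $S$ together with its neighbours. We first show that the key rate of the tree equals the smallest key rate $\mathcal R$ of a piece.

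Given a partition of a piece, add each outside vertex to the part containing its nearest vertex in the piece. That nearest vertex is unquantized. By the Markov property, the divergence in (1) is unchanged. So the tree has key rate at most $\mathcal R$.

For the reverse inequality, which is a known property of (1) [22], start from any partition of $V$. If a piece meets $j\ge2$ parts, merge them. The divergence drops by the divergence between the joint law of these parts and the product of their laws. By data processing, this drop is at least $(j-1)n\mathcal R$. After all pieces have been treated, one part remains. Hence the original divergence was at least $(|\mathcal P|-1)n\mathcal R$.

An edge piece has key rate $-\frac12\log(1-\rho_{uv}^2)$. Now consider the piece centred at $v\in S$, and drop the subscript from $k_v$ and $c_v$. After sign changes, the neighbouring blocks $Y_1,\dots,Y_k$ are conditionally iid given $X_v$. Put
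$$i=\tfrac1nI(U_v;Y_1,\dots,Y_k),\qquad\psi(j)=\tfrac1nI(X_v;Y_1,\dots,Y_j\mid U_v).$$
Then $\psi(0)=0$ and $\psi(k)=c(k)-i$. The sequence $\psi$ is concave, by exchangeability and because conditioning reduces entropy.

Suppose the part containing $v$ has $j$ neighbours, and the other parts have sizes $l_1,\dots,l_q$. Conditional independence given $X_v$ shows that the divergence in (1), divided by $n$, is
$$\sum_{a=1}^qc(l_a)+\psi(j)-\psi(k).\tag{15}$$
The partition that isolates $v$ and the partition into singletons give the two terms of $F_v(i)$.

No partition gives less. The function $c(l)-F_v(i)-l\psi(k)/k$ is concave in $l$ and nonnegative at $l=1$ and $l=k$, hence in between. Also $\psi(j)\ge j\psi(k)/k$. Summing shows that (15) is at least $qF_v(i)$. So the piece has key rate $F_v(i)$.

Finally, the normalized sum of $Y_1,\dots,Y_k$ is a sufficient statistic for $X_v$. Its squared correlation with $X_v$ is $1-e^{-2c(k)}$. The function $F_v$ is increasing and piecewise linear, and the quantizers can be optimized separately. Applying Theorems 1 and 2 to each $i$ proves the corollary. ∎

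## References

[1] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[2] C. Chan and L. Zheng, "Mutual dependence for secret key agreement," in *Proc. CISS*, 2010.

[3] S. Nitinawarat and P. Narayan, "Secret key generation for correlated Gaussian sources," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[4] S. Vatedka and N. Kashyap, "A lattice coding scheme for secret key generation from Gaussian Markov tree sources," arXiv:1601.05868, 2016.

[5] L. Luzzi, C. Ling and M. R. Bloch, "Optimal rate-limited secret key generation from Gaussian sources using lattices," arXiv:2206.10443, 2022.

[6] G. Chechik, A. Globerson, N. Tishby and Y. Weiss, "Information bottleneck for Gaussian variables," *J. Mach. Learn. Res.*, vol. 6, 2005.

[7] G. Pichler, P. Piantanida and G. Matz, "Distributed information-theoretic clustering," arXiv:1602.04605, 2016.

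[8] M. Dikshtein, O. Ordentlich and S. Shamai, "The double-sided information bottleneck function," *Entropy*, vol. 24, 2022.

[9] Z. Zhang, E.-H. Yang and V. K. Wei, "The redundancy of source coding with a fidelity criterion, Part one: Known statistics," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[10] A. Ingber, R. Zamir and M. Feder, "Finite-dimensional infinite constellations," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[11] V. Kostina, "Data compression with low distortion and finite blocklength," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[12] M. V. Eyuboğlu and G. D. Forney, Jr., "Lattice and trellis quantization with lattice- and trellis-bounded codebooks: High-rate theory for memoryless sources," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[13] M. H. M. Costa, "A new entropy power inequality," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[14] C. Villani, "A short proof of the 'concavity of entropy power'," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

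[15] N. M. Blachman, "The convolution inequality for entropy powers," *IEEE Trans. Inf. Theory*, vol. 11, 1965.

[16] P. Li and S.-T. Yau, "On the parabolic kernel of the Schrödinger operator," *Acta Math.*, vol. 156, 1986.

[17] J. Salez, "Cutoff for non-negatively curved Markov chains," *J. Eur. Math. Soc.*, vol. 26, 2024.

[18] A. Baernstein II and B. A. Taylor, "Spherical rearrangements, subharmonic functions, and ∗-functions in n-space," *Duke Math. J.*, vol. 43, 1976.

[19] G. Kindler, R. O'Donnell and D. Witmer, "Remarks on the most informative function conjecture at fixed mean," arXiv:1506.03167, 2015.

[20] R. Zamir and M. Feder, "On lattice quantization noise," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[21] C. A. Rogers, "Lattice coverings of space," *Mathematika*, vol. 6, 1959.

[22] C. Chan, A. Al-Bashabsheh, J. B. Ebrahimi, T. Kaced and T. Liu, "Multivariate mutual information inspired by secret-key agreement," *Proc. IEEE*, vol. 103, 2015.
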